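# Hybrid deterministic Bayesian variable selection is PSPACE-hard to predict below a sharp signal threshold, even for nearly orthogonal fixed designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HD-DVS algorithm of Lee and Goh (2023) searches for the highest probability model (HPM) under the g-prior by alternating greedy additions and deletions with a forward check. We determine how far its guarantee extends toward weak signals. We consider Gaussian linear models with fixed, nearly orthogonal designs, polynomially many predictors and total signal at most a small power of $n$, and we start the search at the null model. Let every nonzero coefficient have magnitude at least $a\sigma\{(\log n+2\log p)/n\}^{1/2}$. If $a>1$, HD-DVS quickly returns the HPM with probability tending to one. If $a<1$, there are instances on which, with probability tending to one over the noise, it simulates a prescribed space-bounded Turing machine and returns the HPM exactly when the machine accepts. It can therefore need $\exp(n^c)$ moves. Unless PSPACE = BPP, there is neither a polynomial-time implementation of HD-DVS nor a polynomial-time criterion for when it succeeds. On the same instances, the random-scan Gibbs sampler finds the HPM in polynomial time.

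**Keywords** Computational complexity · Gibbs sampler · Greedy algorithm · Highest probability model · Smoothed analysis

## 1 Introduction

When a regression has many candidate predictors, the posterior distribution over models cannot be enumerated, and its mode must be found by a search. The traditional tool is Markov chain Monte Carlo (George and McCulloch 1993). Yang et al. (2016) give conditions under which such a chain mixes in polynomial time.

Lee and Goh (2023) propose a deterministic alternative, hybrid deterministic–deterministic variable selection (HD-DVS). It runs stepwise search to a local mode and then tests that mode by forward selection. Their Theorem 2 states that it finds the highest probability model (HPM) under the conditions of Chen and Chen (2008) and Wang (2009). They also present it as free of the slow convergence of stochastic search, and they supply a fast implementation. Their conditions make the nonzero coefficients larger than $n^{-1/2}$ by a power of $n$. It is natural to ask how much weaker the signals may be, whether success can be characterized by a checkable condition, and whether the search is at least always fast on a well-conditioned design.

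In this paper, we answer these questions for nearly orthogonal fixed designs with small total signal. The answers change at the coefficient size $\sigma\{(\log n+2\log p)/n\}^{1/2}$. At any constant factor above it, HD-DVS is fast and correct. At any constant factor below it, HD-DVS can be made to perform an arbitrary polynomial-space computation, even though the model is correctly specified and the response contains Gaussian noise. Deciding whether it will find the HPM is then PSPACE-hard under randomized reductions. This contrasts with the lasso, whose sign consistency is essentially characterized by an explicit condition (Zhao and Yu 2006). The hard instances are easy for the Gibbs sampler, so the difficulty lies in the deterministic search itself.

Worst-case results of a related kind are well known. Sparse regression is hard to approximate (Foster et al. 2015). Local search on Boolean variables can take exponentially many steps (Haken and Luby 1988; Kaznatcheev and Volgering 2026). Its outcome can be PSPACE-hard to compute (Papadimitriou et al. 1990; Schäffer and Yannakakis 1991), as can the path of the simplex method (Fearnley and Savani 2015). Such constructions use exactly specified inputs, and noise often destroys them. Single-flip search for Max-Cut takes quasi-polynomial time when the weights are perturbed (Etscheid and Röglin 2017), and polynomial time on complete graphs (Angel et al. 2017). The exponentially long lasso paths of Mairal and Yu (2012) disappear when the design is perturbed (Li and Singer 2018).

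The closest earlier work is that of Michel and Scott (2024), who obtain long improving sequences for three-flip search with random weights. We borrow their plan of first cancelling the noise with auxiliary variables and then running a counter. Their moves are chosen with knowledge of the noise, and they note that the greedy rule avoids their sequences. Our noise enters only through the response, but the starting point and the greedy rule are prescribed, so the search must measure and cancel the noise by itself. We know of no published PSPACE-hardness result for a variable selection procedure under Gaussian noise.

Section 2 describes the setting, and Sect. 3 states the results. Section 4 builds a noiseless regression problem on which stepwise search simulates a Turing machine. Section 5 shows how the search removes the noise. Section 6 discusses limitations. The two theorems are proved in the Appendices.

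## 2 Bayesian formulation and the HD-DVS algorithm

Let $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\xi$. The $n\times p$ design is fixed, with centered columns of squared norm $n$, and $\boldsymbol\xi$ is a $N_n(\mathbf 0,\sigma^2\mathbf I)$ vector with its sample mean removed. The search is invariant to the scale of $\mathbf y$, so we take $\sigma=1$. We fix $\kappa\ge1$ and assume $n\le p\le n^\kappa$. The support of $\boldsymbol\beta$ is $\gamma_*$. The candidate set is the default of Lee and Goh (2023), $\mathcal G=\{\gamma:|\gamma|<K_n\}$ with $K_n=n^{2/3}$.

Define

$$Q(\gamma)=\mathbf y^{\rm T}\mathbf X_\gamma(\mathbf X_\gamma^{\rm T}\mathbf X_\gamma+\delta\mathbf I)^{-1}\mathbf X_\gamma^{\rm T}\mathbf y,\qquad L_k=\log(n+1)+2\log\frac{p-k+1}{k},$$

$$D_\delta(\gamma)=n\log\{(1+n^{-1})\|\mathbf y\|^2-Q(\gamma)\}+\sum_{k\le|\gamma|}L_k .$$

Under the g-prior with $g=n$ and the hierarchical uniform model prior, the posterior on $\mathcal G$ is proportional to $\exp(-D_0/2)$. The basic algorithm uses $\delta=0$ and its fast version uses $\delta=1/p$. We treat both values. Starting from the null model, HD-DVS proceeds as follows.

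1. *Local search.* While adding or deleting one predictor lowers $D_\delta$, make the move that lowers it most.
2. *Global check.* From the resulting model $\hat\gamma$, add predictors greedily. If this reaches a model in $\mathcal G$ whose criterion is at most $D_\delta(\hat\gamma)$, resume Step 1 there. Otherwise return $\hat\gamma$.

Ties may be broken arbitrarily. The *gain* of a move is the resulting decrease in the criterion.

Put $L=\log n+2\log p$ and $\tau=\sqrt L$. For $a>0$ and $0<\varepsilon\le1/8$, let $\mathcal P(a,\varepsilon)$ be the class of pairs $(\mathbf X,\boldsymbol\beta)$ such that

- the eigenvalues of $\mathbf X_\gamma^{\rm T}\mathbf X_\gamma/n$ lie in $[1-\varepsilon,1+\varepsilon]$ whenever $|\gamma|\le2K_n$;
- $n\|\boldsymbol\beta\|^2\le n^\varepsilon$;
- $\sqrt n\,|\beta_j|\ge a\tau$ for all $j\in\gamma_*$.

Let $\mathbf P_\gamma$ be the projection onto the columns in $\gamma$. Laurent and Massart (2000) show that $\Pr(\chi^2_k\ge k+2\sqrt{kx}+2x)\le e^{-x}$. Take $x=\log\binom pk+(k/8)\log n$ and apply a union bound. Together with the concentration of $\|\boldsymbol\xi\|^2$, this shows that with probability $1-O(n^{-1/8})$,

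$$\|\mathbf y\|^2=n\{1+O(n^{-1/4})\},\qquad \|\mathbf P_\gamma\boldsymbol\xi\|^2\le2\log\binom p{|\gamma|}+\frac{|\gamma|}2\log n\quad(|\gamma|\le2K_n).\tag{1}$$

On this event $Q(\gamma)=O(K_nL)$. Hence, uniformly over models of size at most $2K_n$, we have $D_\delta-D_0=o(1)$ and

$$D_\delta(\gamma)-D_\delta(\gamma')=\{Q(\gamma')-Q(\gamma)\}\{1+O(n^{-1/4})\}+\sum_{k\le|\gamma|}L_k-\sum_{k\le|\gamma'|}L_k.\tag{2}$$

## 3 The signal threshold for HD-DVS

We begin with the positive side. Its proof, given in Appendix A, is the add-or-delete argument of Yang et al. (2016) with the constant tracked.

**Theorem 1** *For every $a>1$ there are $\varepsilon,c>0$ such that the following holds for large $n$ and all $(\mathbf X,\boldsymbol\beta)\in\mathcal P(a,\varepsilon)$. With probability at least $1-n^{-c}$, the HPM is $\gamma_*$, and HD-DVS returns it after at most $n^\varepsilon$ moves and one global check.*

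Our main result shows what happens for $a<1$, however small $\varepsilon$ is.

**Theorem 2** *Fix $a<1$, $\varepsilon\in(0,1/8]$ and a deterministic Turing machine. There is $c>0$ such that the following holds for large $n$ and each $\delta\in\{0,1/p\}$. Consider an input word on which the machine uses at most $m=\lfloor n^c\rfloor$ tape cells and halts in fewer than $2^m$ steps. Then there is $(\mathbf X,\boldsymbol\beta)\in\mathcal P(a,\varepsilon)$, with $1,2\in\gamma_*$, for which the following statements hold with probability at least $1-n^{-c}$.*

*a. HD-DVS makes at least as many moves as the machine makes steps. It returns $\gamma_*\setminus\{2\}$ if the machine accepts and $\gamma_*\setminus\{1\}$ if it rejects. This remains true if the entries of $\mathbf X$ and $\mathbf y$ are changed by at most $2^{-n}$.*

*b. The unique HPM is $\gamma_*\setminus\{2\}$.*

*c. The random-scan Gibbs sampler, started at the null model, is at the HPM after $\lceil pn^\varepsilon\rceil$ single-coordinate updates with conditional probability at least $1-n^{-c}$.*

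*A randomized algorithm computes such a pair $(\mathbf X,\boldsymbol\beta)$ from the input word, to accuracy $2^{-2n}$, in time polynomial in $n$ and with failure probability $o(1)$.*

The construction occupies Sects. 4 and 5, and the proof is completed in Appendix B. In the next statement, real inputs are supplied to accuracy $2^{-n}$.

**Corollary 1** *Fix $a<1$ and $\varepsilon\in(0,1/8]$. There is $c>0$ for which the following hold.*

*a. For large $n$, on some member of $\mathcal P(a,\varepsilon)$, HD-DVS makes at least $\exp(n^c)$ moves with probability at least $1-n^{-c}$, while the Gibbs sampler satisfies Theorem 2c.*

*b. Unless PSPACE = BPP, no randomized polynomial-time algorithm computes the output of HD-DVS from $(\mathbf X,\mathbf y)$ with probability at least $3/4$ throughout $\mathcal P(a,\varepsilon)$.*

*c. Unless PSPACE = BPP, no randomized polynomial-time test on $(\mathbf X,\boldsymbol\beta)\in\mathcal P(a,\varepsilon)$ distinguishes the instances where HD-DVS returns the HPM with probability at least $1-n^{-c}$ from those where it does so with probability at most $n^{-c}$.*

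**Proof of Corollary 1** For part a, use a machine that counts to $2^{\lfloor m/2\rfloor}$, and decrease $c$. For parts b and c, use a machine that decides a PSPACE-complete language in polynomial space, and take $n=p$ polynomial in the word length. Generate $(\mathbf X,\boldsymbol\beta)$ and $\mathbf y$. By Theorem 2, either hypothetical algorithm would decide the language with bounded error. □

## 4 Computation by local model search

### 4.1 A linear approximation

Let $\mathbf G$ be the Gram matrix of some predictors, and let $\mathbf b$ hold their *scores*, that is, their inner products with the response. Write $Q(S)=\mathbf b_S^{\rm T}\mathbf G_S^{-1}\mathbf b_S$. *Conditioning* on $S$ means projecting all vectors off the span of $S$. For $j\notin S$, we have $Q(S\cup\{j\})-Q(S)=z_j(S)^2$, where

$$z_j(S)=\frac{b_j-\mathbf G_{jS}\mathbf G_S^{-1}\mathbf b_S}{(G_{jj}-\mathbf G_{jS}\mathbf G_S^{-1}\mathbf G_{Sj})^{1/2}}$$

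is the conditional score divided by the conditional norm. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**Lemma 1** *Suppose that $\|\mathbf G-\mathbf I\|_\infty$ and $\|\mathbf b-\mathbf 1\|_\infty$ are at most a sufficiently small $\omega$. Then the entries of $\mathbf G_S^{-1}\mathbf b_S$ and the number $z_j(S)$ are $1+O(\omega)$, and*

$$z_j(S)^2=1+2\phi_j(S)+O(\omega^2),\qquad \phi_j(S)=b_j-1-\frac{G_{jj}-1}2-\sum_{i\in S}G_{ij}.$$

*The implied constants are absolute.*

**Proof of Lemma 1** The Neumann series gives the claim about $\mathbf G_S^{-1}\mathbf b_S$. The numerator of $z_j(S)$ is then $b_j-\sum_{i\in S}G_{ij}+O(\omega^2)$, and its squared denominator is $G_{jj}+O(\omega^2)$. □

In the rest of this section, the machine and its input are as in Theorem 2, $m$ is large, and $d=m^{-4}$. We are given $\nu\ge m^9$ and numbers $\pi_k$ with $|\pi_k-1|\le d^2$. Consider the rescaled criterion

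$$\Phi_u(S)=\nu\log\{\nu u-Q(S)\}+\sum_{k\le|S|}\pi_k .$$

The parameter $u$ will represent the random residual variance. If there are $O(m)$ variables and $u=1+O(d^2)$, Lemma 1 gives

$$\Phi_u(S)-\Phi_u(S\cup\{j\})=2\phi_j(S)+O(\omega^2+d^2).\tag{3}$$

The error is $o(d)$ when $\omega=O(md)$.

A *template* consists of $(\mathbf G,\mathbf b)$, a starting set, and two output variables $j_+$ and $j_-$ outside that set. We say that it *works at $u$* if the following holds for every function within $10^{-6m}$ of $\Phi_u$ plus a constant. Step 1, applied to that function from the starting set, eventually adds an output variable. The first one added is $j_+$ if the machine accepts and $j_-$ if it rejects. By then, Step 1 has made at least as many moves as the machine makes steps.

### 4.2 From a machine to rules with a quadratic potential

Consider registers with disjoint finite sets of *positions*. A configuration occupies one position in each register. A *rule* moves one register from a specified source position to a different, specified destination. It applies only if its *guard* holds, meaning that certain other registers occupy specified positions.

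**Lemma 2** *There is a system with $O(m)$ positions and rules, and a potential $f=\sum_{i,i'\text{ occupied}}W_{ii'}$ with symmetric entries of size $O(3^m)$, having the following properties.*

*a. The guard of each rule fixes every other register that interacts through $\mathbf W$ with its source or destination.*

*b. Every application of a rule increases $f$ by at least 1.*

*c. Every maximal sequence of applications from the initial configuration simulates the machine and then moves an output register to a position $j_+$ or $j_-$ that records the answer.*

**Proof of Lemma 2** Use $m$ tape registers, counter registers $w_1,\dots,w_m\in\mathbb Z_4$, an output register and a head register. The head register records the machine state, the head location, a value $w_0\in\mathbb Z_4$, and either the symbol just read or an empty flag. Set $w_{m+1}=0$, and define the digits $e_i=(w_i-2w_{i+1})\bmod4$ for $0\le i\le m$. Initially all $w_i$ are zero and the flag is empty. There are five types of rule.

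- *Read:* in a nonhalting state with an empty flag, record the symbol under the head.
- *Write:* after a read, replace that symbol by the prescribed one if they differ.
- *Advance:* after a read, if the prescribed symbol is in place and $e_0\le1$, update the state and location, empty the flag and increment $w_0$.
- *Carry:* for $i\ge1$, if $e_{i-1}=2$ and $e_i\le1$, increment $w_i$.
- *Output:* in a halting state, move the output register from its initial position to $j_+$ or $j_-$.

Let $f$ be $\sum_i3^{i+1}e_i$ plus two bonuses. The first is 0 when the flag is empty; otherwise it is 2 if the prescribed symbol is in place and 1 if it is not. The second is 1 once the output is set. Each term involves at most two registers.

A head position interacts only with $w_1$ and at most one tape register. A tape register interacts only with the head, and a counter only with its neighbors. Splitting each rule according to the positions of the interacting registers therefore gives property a with $O(m)$ rules.

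A carry changes $e_{i-1}$ from 2 to 0 and increases $e_i$ by one, so it raises $f$ by $3^i$. An advance raises $f$ by $3-2=1$. The other rules raise a bonus. This proves property b.

Along a run, the digits stay in $\{0,1,2\}$, and $\sum_i2^ie_i$ counts the advances. If no rule applied before the machine halted, then $e_0=2$, and by induction every digit would be 2. This would require more than $2^m$ advances. Property c follows. □

### 4.3 From rules to a regression problem

The criterion $\Phi_u$ is not quadratic, and its nonlinearity is much larger than the gains along an exponentially long path. We deal with this by keeping the search at two consecutive model sizes, and by matching both the value and the sensitivity of the criterion at those sizes.

**Lemma 3** *There is a template with $O(m)$ variables and $\omega=O(md)$ that works whenever $|u-1|\le\ell_0:=10^{-4m}$. For $u=1+O(d^2)$, every move from its starting set has gain at most $o(d)$.*

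**Proof of Lemma 3** Take one variable for each position and each rule, and start at the initial configuration. Define a symmetric matrix $\mathbf E$ with zero diagonal. Its entry is 1 between a rule and its source or destination. Its entry is 2 between

- two positions of the same register;
- two rules;
- a rule and any other position of the register that it moves;
- a rule and a position that violates its guard.

All other entries are zero.

Represent an application of a rule by four moves: add the rule, delete its source, add its destination, and delete the rule. Call the configurations and these intermediate sets *legal*. Let $k$ be the number of registers. A legal set $S$ either has size $k$ and $\mathbf E_S=\mathbf 0$, or has size $k+1$ and exactly one nonzero pair in $\mathbf E_S$, of value 1.

Put $\mathbf v_S=(\mathbf I+d\mathbf E_S)^{-1}\mathbf 1$. Its entries are $1/(1+d)$ on that pair and 1 elsewhere. Their sum $x$ is $k$ in the first case and $k'=k-1+2/(1+d)$ in the second.

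Let $\mathbf G_0=\mathbf I+d\mathbf E+c_0\mathbf 1\mathbf 1^{\rm T}$ and $\mathbf b=b_0\mathbf 1$. On a legal set, the Sherman–Morrison formula gives

$$\mathbf G_{0,S}^{-1}\mathbf b_S=\frac{b_0\mathbf v_S}{1+c_0x},\qquad Q(S)=\frac{b_0^2x}{1+c_0x}.$$

With $\pi=\pi_{k+1}$, choose $c_0$ and $b_0>0$ so that

$$\frac{1+c_0k}{1+c_0k'}=e^{-\pi/(2\nu)},\qquad \nu-\frac{b_0^2k'}{1+c_0k'}=e^{-\pi/\nu}\Big(\nu-\frac{b_0^2k}{1+c_0k}\Big).\tag{4}$$

These equations are linear in $c_0$ and in $b_0^2$, respectively. Since $k'-k=(1-d)/(1+d)$, they give $c_0=O(1/\nu)$ and $b_0=1+d+O(d^2)$. The second equation makes $\Phi_1$ constant on legal sets. Moreover,

$$\phi_j(S)=d\Big(1-\sum_{i\in S}E_{ij}\Big)+O(d^2).$$

From a legal set, an addition with $\sum_iE_{ij}=1$ is one of the four moves or its reverse, and every other addition has $\sum_iE_{ij}\ge2$. A deletion with $\sum_iE_{ij}=1$ is also such a move, and every other deletion has $\sum_iE_{ij}=0$. By (3), the four moves and their reverses have gain $o(d)$, and all other moves have gain at most $-2d+o(d)$.

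Next, extend $\mathbf W$ to the rule variables. Choose a rule's diagonal entry, and then its entries with its source and destination, so that $F(S)=\mathbf v_S^{\rm T}\mathbf W_S\mathbf v_S$ increases by equal amounts over the four moves. Set its other entries to zero. By Lemma 2a, these choices depend only on the rule, and they have size $O(3^m)$. Since $F=f$ on configurations, each forward move raises $F$ by at least $1/4$.

Take $\mathbf G=\mathbf G_0-\zeta\mathbf W$ with $\zeta=10^{-2m}$. This changes $\phi_j$ by $o(d)$. For large $m$ we have $\|\mathbf W\|\le4^m$, so expanding the inverse gives, on legal sets,

$$\Phi_1(S)=\text{const}-\zeta\,\frac{\nu b_0^2}{(1+c_0x)^2\{\nu-b_0^2x/(1+c_0x)\}}\,F(S)+o(\zeta).$$

By (4), the fraction is exactly the same for $x=k$ and $x=k'$, and it equals $1+o(1)$. Changing $u$ by $\ell_0=\zeta^2$, or changing the criterion by $\zeta^3$, changes each gain by $o(\zeta)$. Thus the improving moves are exactly the forward moves, and Lemma 2c applies. □

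### 4.4 Adapting to the residual variance

The interval in Lemma 3 is exponentially short. We widen it by using comparisons between an addition and a deletion, whose outcome depends on $u$. The overlapping intervals used here and in Sect. 5.3 follow the principle of analog-to-digital conversion with a redundant radix (Daubechies et al. 2006).

**Lemma 4** *There is a template $(\mathbf H,\mathbf 1)$ with $m'=O(m)$ variables, unit diagonal and $\|\mathbf H-\mathbf I\|_\infty=O(1/m)$ that works whenever $|u-u_*|\le d^2$, for some $u_*=1+O(d^2)$. Its index set, starting set $S_0$ and output variables do not depend on $\nu$ or $(\pi_k)$.*

**Proof of Lemma 4** Let $\ell_r=(4/3)^r\ell_0$, let $B=O(m)$ be the first index with $\ell_B\ge d^2$, and put $\Lambda=B+1$. For $r=1,\dots,B$, we construct a template that works for $|u-u_r|\le\ell_r$, starting from Lemma 3 with $u_0=1$. Its starting gains will be at most $2d\{r+1/4+o(1)\}$.

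Let $(\mathbf G,\mathbf b)$ be template $r-1$, built for the shifted sequence $(\pi_{k+3})$, and write $\ell=\ell_{r-1}$. Introduce six new variables with scores $\mathbf 1+d\mathbf h$, where

$$\mathbf h=(r+\theta,\,-r,\,-3\Lambda,\,-\Lambda,\,-\Lambda,\,\Lambda),\qquad|\theta|\le1/4.$$

Their Gram matrix $\mathbf C$ has unit diagonal. Its other nonzero entries are

$$C_{13}=C_{23}=C_{46}=C_{56}=-2\Lambda d,\qquad C_{16}=C_{26}=2\Lambda d.$$

Add variable 2 to the starting set.

The triples $O_+=\{1,2,3\}$ and $O_-=\{4,5,6\}$ have the same Gram matrix. Let $\chi$ be the last diagonal entry of its inverse. With $\mathbf k=(0,0,1,0,0,-1)^{\rm T}$, define the joint Gram matrix

$$\begin{bmatrix}\mathbf C&\psi\mathbf k\mathbf b^{\rm T}\\ \psi\mathbf b\mathbf k^{\rm T}&\mathbf G+\psi^2\chi\mathbf b\mathbf b^{\rm T}\end{bmatrix}.$$

Conditioning on $O_\pm$ leaves exactly the Gram matrix $\mathbf G$ and the scores $\lambda_\pm\mathbf b$. Here $\lambda_\pm=1\mp\psi\hat b_\pm$, and $\hat b_\pm=1+o(1)$ is the last fitted coefficient of $O_\pm$. Up to a constant, the criterion on the old variables is then their original criterion with parameter $\{u-Q(O_\pm)/\nu\}/\lambda_\pm^2$. This parameter equals $u_{r-1}$ when $u$ equals

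$$U_\pm=Q(O_\pm)/\nu+\lambda_\pm^2u_{r-1}.$$

For each $\theta$, choose $\psi$ near zero so that $U_--U_+=\ell$, and put $u_r=(U_++U_-)/2$. The derivative of $U_--U_+$ in $\psi$ is $4+o(1)$. Hence $\psi$ depends smoothly on $\theta$, and both $\psi$ and $u_r-u_{r-1}$ are $O(\ell+1/\nu)$. These bounds sum over $r$ to $O(d^2)$. Thus $\omega=O(md)$ and $u_r=1+O(d^2)$ throughout the induction, and the terms involving $\psi$ change each $\phi_j$ by only $O(md^2)=o(d)$.

We now read off the moves from (3), with gains in units of $2d$. Initially, adding 1 has gain $r+\theta$ and deleting 2 has gain $r$. Every other gain is at most $r-3/4$.

- If 1 is added first, then 3 is added with gain $\Lambda$.
- If 2 is deleted first, then 6 is added, followed by 4 and 5, each with gain $\Lambda$.

In both cases the competing gains are at most $\Lambda-3/4$. The search therefore reaches $O_+$ or $O_-$ before an old variable moves. After that, every move of a new variable has gain at most $-\Lambda$, whatever the old variables do.

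Let $\Delta(u)$ be the exact initial gain of adding 1 minus that of deleting 2. It equals $\nu\log\{(\nu u-Q_1)/(\nu u-Q_2)\}$ plus a constant, where $Q_2-Q_1=2+o(1)$. Hence $\Delta'(u)=-2+o(1)$. By (3), $\Delta(u_r)=2d\theta+o(d)$, so continuity lets us choose $\theta$ with $|\Delta(u_r)|\le\ell/10$.

Consequently, $O_+$ can occur only if $u\le u_r+\ell/4$, and $O_-$ only if $u\ge u_r-\ell/4$. If $|u-u_r|\le4\ell/3$, the outcome that occurs satisfies $|u-U_\pm|\le5\ell/6$. The resulting parameter is then within $\ell$ of $u_{r-1}$, which completes the induction.

It remains to make the scores equal. Build template $B$ for the sequence $(\pi_{k+2})$, and normalize its predictors to unit vectors $\mathbf f_j$ with scores $b_j=1+O(md)$. In an orthogonal plane, add unit vectors $\mathbf f_o,\mathbf f_{o'}$ with inner product $-1/m$ and scores 1. Put both in the starting set. Replace $\mathbf f_j$ by $(1-t_j^2)^{1/2}\mathbf f_j+t_j\mathbf f_o$, where $t_j=O(md)$ solves $(1-t_j^2)^{1/2}b_j+t_j=1$.

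All scores are now 1, and the Gram matrix $\mathbf H$ has the stated form. By (3), deleting $o$ or $o'$ has gain $-2/m+O(m^{-2})$, so neither is deleted. Conditioning on them restores template $B$, up to column scaling. We take $u_*=u_B+Q(\{o,o'\})/\nu$. □

## 5 Removal of the noise by the search

Lemma 4 needs scores that agree to exponential accuracy, whereas observed scores have noise of order one. We make the search compare predictors in pairs. Each comparison leaves an auxiliary predictor in the model that reduces the difference between the two conditional scores and preserves their sum. Repeating this along the coordinates of a hypercube, as in dimension-exchange averaging (Cybenko 1989), equalizes the scores.

Fix a small rational $\rho>0$ depending on $a,\varepsilon,\kappa$, and put $c=\rho^4/1440$. The constants in $O(\rho)$ and $O(\rho^2)$ below are absolute, and $n$ is large in terms of $\rho$ and the machine.

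### 5.1 Construction of the design

We first specify a symmetric threshold network in the sense of Hopfield (1982). Let $M=2^q\in[m^{20},2m^{20})$ and $R=100mq$. The network has the following *nodes*:

- a *target* for each $i\in\{0,1\}^q$, of which $m'$ are identified with the template variables;
- a *blocker* for each target;
- a *relay* $(i,r)$ and a *cell* $(i,r)$ for each target $i$ and round $r\le R$;
- two *verdicts* $+$ and $-$, which will be predictors 1 and 2;
- a chain of $P_1$ *boosters*, where $P_1$ is 320 times the number of other nodes.

Let $P\le m^{22}$ be the total number of nodes.

The rounds form $q$ consecutive stages of $100m$ rounds. In stage $l$, the *partner* $i'$ of $i$ is obtained by changing bit $l$. In each round, every pair of partners is compared once, one pair at a time. If $r$ is round number $k\in\{0,\dots,100m-1\}$ of stage $l$, put

$$\alpha_r=2\rho^22^{-l/2}(3/4)^k .$$

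The symmetric coupling matrix $\mathbf J$ is the sum of the following contributions.

| Pair of nodes | Coupling |
|---|---|
| A target and its blocker | $-4$ |
| Target $i$ and relay $(i,1)$; relays $(i,r)$ and $(i,r+1)$ | $8$ |
| Relay $(i,r)$ and cell $(i,r)$ | $4$ |
| Cells $(i,r)$ and $(i',r)$ | $-12$ |
| Target $j_\pm$ and verdict $\pm$ | $8$ |
| The two verdicts | $-60$ |
| Either verdict and the first booster; consecutive boosters | $8$ |
| Any booster and any node that is not a booster | $32/P_1$ |

Thus $\|\mathbf J\|_\infty\le108$.

Each node also has a *bias*, which follows a fixed schedule. The initial biases are $-2$ for targets, $4$ for blockers, $-24$ for relays and verdicts, $-8$ for cells, and $-4$ for boosters. The comparison of $i$ and $i'$ in round $r$ consists of six operations on the biases:

1. Set their blockers and all their relays to $-4$, and cells $(i,r),(i',r)$ to $0$.
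2. Set all targets to $2$.
3. Set the two cells to $4$.
4. Return the relays to $-24$.
5. Return all targets to $-2$.
6. Return the two blockers to $4$.

Four closing operations follow the last comparison:

7. Set the blockers of $S_0$ to $-4$.
8. Set all targets to $2$.
9. Set all targets to $0$.
10. Set the blockers of the other template variables to $-4$, verdict $+$ to $-2$, and verdict $-$ to $-4$.

There are $A=O(P)$ operations. Give each one $T=AP^6$ time steps, interpolating the biases linearly over the first $T-1$ steps and leaving them unchanged at the last. This defines biases $h_j(t)$ for $0\le t\le N=AT$.

The support of $\boldsymbol\beta$ will consist of the nodes and $N$ further predictors, called *ticks*, whose entry into the model advances the schedule. Its size is $s=P+N\le m^{180}\le n^{\rho^4/8}$. In particular, $L_k=L\{1+O(\rho^2)\}$ for $k\le s+1$.

Put $k_0=N+(M-m')+MR/2$. Apply Lemma 4 with $\nu=n/L_{k_0}$ and $\pi_k=L_{k_0+k}/L_{k_0}$ for $k\le m'$. This is allowed because $\nu\ge m^9$ and $|\pi_k-1|=O(m/M)$.

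Define $\mathbf G^0=\mathbf I-\rho\mathbf J+\mathbf Z$ on the nodes. The target block of the symmetric matrix $\mathbf Z$ is

$$\{(\mathbf H-\mathbf I)\oplus\mathbf 0\}+\sum_{\text{comparisons}}\alpha_r^2\,\mathbf d_{ii'}\mathbf d_{ii'}^{\rm T},\tag{5}$$

where $\mathbf d_{ii'}$ has entries $1$ at $i$, $-1$ at $i'$ and zero elsewhere. The entry of $\mathbf Z$ between cell $(i,r)$ and target $i$ is $\alpha_r$, and its entry with target $i'$ is $-\alpha_r$. All other entries vanish. Since $\sum_r\alpha_r=O(\rho^2)$, we have $\|\mathbf Z\|_\infty=O(\rho^2)$.

Take vectors $\mathbf f_j^0\in\mathbb R^P$ with Gram matrix $\mathbf G^0$. Take an orthogonal copy of $\mathbb R^N$ with orthonormal basis $\mathbf e_1,\dots,\mathbf e_N$, and put $\mathbf e_0=\mathbf 0$. Tick $t$ is represented by $\mathbf e_t-3\rho\mathbf e_{t-1}$. Node $j$ is represented by $\mathbf f_j^0+\mathbf w_j$, where

$$\mathbf w_j=\frac\rho{1+\rho}\sum_{t=1}^N\{h_j(t-1)-h_j(t)\}\mathbf e_t,\qquad\|\mathbf w_j\|=O(\sqrt{A/T})=O(P^{-3}).$$

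The first $t$ ticks span $\mathbf e_1,\dots,\mathbf e_t$. Conditioning on them replaces $\mathbf w_j$ by its tail $\mathbf w_j^{>t}$, the part with indices above $t$.

Define the mean response $\boldsymbol\mu\in\mathbb R^s$ by $\langle\mathbf e_t,\boldsymbol\mu\rangle=\tau(1+\rho)$ and

$$\langle\mathbf f_j^0,\boldsymbol\mu\rangle=\begin{cases}\tau_0:=(L_{k_0}/u_*)^{1/2}&\text{for targets},\\ \tau\{1+\rho h_j(N)\}&\text{for other nodes}.\end{cases}$$

Note that $\tau_0=\tau\{1+O(\rho^2)\}$.

Normalize the $s$ predictor vectors, and let $\boldsymbol\Gamma$ be their Gram matrix. It is within $O(\rho)$ of $\mathbf I$ in operator norm. Let $\boldsymbol\vartheta$ hold the coefficients of $\boldsymbol\mu$ in this basis. Its node entries are $\tau\{1+O(\rho)\}$ by Lemma 1. The same holds for its tick entries, which solve a bidiagonal system within $O(\rho)$ of the identity with right-hand side $\tau\{1+O(\rho)\}$.

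Finally, choose centered columns $\mathbf X_*$ and coefficients $\boldsymbol\beta_*$ with

$$\mathbf X_*^{\rm T}\mathbf X_*=(n+\delta)\boldsymbol\Gamma-\delta\mathbf I,\qquad\mathbf X_*^{\rm T}\mathbf X_*\boldsymbol\beta_*=\sqrt{n+\delta}\,\boldsymbol\Gamma\boldsymbol\vartheta .$$

Every entry of $\sqrt n\boldsymbol\beta_*$ is $\tau\{1+O(\rho)\}$. For the other $p-s$ columns, use normalized independent Gaussian vectors orthogonal to $\mathbf 1$ and $\mathbf X_*$, with zero coefficients. A normalized Gaussian matrix of this size is a restricted isometry of any order $o(n/\log p)$, for any fixed tolerance, with probability tending to one (Baraniuk et al. 2008). Fix such a draw. For small $\rho$, the resulting pair belongs to $\mathcal P(a,\varepsilon)$.

### 5.2 Gains in the presence of noise

Let $\tilde{\mathbf y}\in\mathbb R^s$ have inner products $\mathbf X_*^{\rm T}\mathbf y/\sqrt{n+\delta}$ with the normalized predictor vectors. For $\gamma\subset\gamma_*$, the quantity $Q(\gamma)$ is the squared norm of the projection of $\tilde{\mathbf y}$ onto the corresponding vectors. Also, $\tilde{\mathbf y}-\boldsymbol\mu$ is centered Gaussian with covariance at most $\mathbf I$.

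Hence, with probability at least $1-8s^2n^{-\rho^4/2}\ge1-8n^{-\rho^4/4}$,

$$|\langle\mathbf g,\tilde{\mathbf y}-\boldsymbol\mu\rangle|\le\rho^2\tau\|\mathbf g\|\tag{6}$$

simultaneously for all $\mathbf g$ among the $\mathbf e_t$, the $\mathbf f_j^0$, the tails $\mathbf w_j^{>t}$, and the sums of $\mathbf f_i^0$ over subcubes of targets in which the first $l$ bits vary, $0\le l\le q$. From now on we assume (1) and (6). We also allow the search to evaluate $D_\delta$ with an arbitrary error of at most $10^{-20m}$ at each model.

In a model containing exactly the first $t$ ticks, define the *field* of node $j$ as $h_j(t)+\sum_iJ_{ij}$, summing over the nodes in the model. The field of tick $t$ in any model is $-2$, plus 3 for each of ticks $t-1$ and $t+1$ that is present. Here tick 0 counts as present. The *nominal gain* of a move is the field for an addition and minus the field for a deletion.

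**Lemma 5** *a. If $S\subset\gamma_*$, $V\cap\gamma_*=\emptyset$ and $S\cup V\in\mathcal G$, then $D_\delta(S\cup V)\ge D_\delta(S)+\frac14|V|\log n$.*

*b. Within $\gamma_*$, the gain of a move divided by $2\rho L$ is within $1/10$ of its nominal gain. This holds for every move of a tick, and for every move of a node when the ticks present form an initial segment.*

**Proof of Lemma 5** For part a, orthogonality gives $Q(S\cup V)-Q(S)\le\|\mathbf P_V\boldsymbol\xi\|^2$. With $k=|V|$,

$$\binom p{|S|+k}\Big/\binom p{|S|}\ge\binom pk(2s+2)^{-k}.$$

Now apply (1) and (2).

For a node, condition on the first $t$ ticks. The conditional Gram matrix is $\mathbf I-\rho\mathbf J$ up to $O(\rho^2)$ in $\|\cdot\|_\infty$. Telescoping the tail and using (6), the conditional scores are $\tau\{1+\rho h_j(t)+O(\rho^2)\}$. Lemma 1 and (2) show that an addition has gain $2\rho L\{\text{field}+O(\rho)\}$. A deletion reverses an addition.

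The same calculation applies to the ticks on their own. Adjacent ticks have inner product $-3\rho$, and their scores are $\tau\{1-2\rho+O(\rho^2)\}$, except that the first is $\tau\{1+\rho+O(\rho^2)\}$.

It remains to bound the effect of a tick on the nodes' conditional contribution to $Q$. Given any set of ticks, each node has conditional score $O(\tau+\|\mathbf w_j\|\tau\sqrt N)=O(P\tau)$. Moving one tick changes the projection by $\pm\mathbf v\mathbf v^{\rm T}$, where $\mathbf v$ is a unit vector and $\langle\mathbf v,\tilde{\mathbf y}\rangle=O(\tau)$ by Lemma 1. Each conditional score changes by $O(P^{-3}\tau)$, and each conditional Gram entry by $O(P^{-6})$. The nodes' contribution therefore changes by $O(L/P)$. Taking $\rho$ small proves part b. □

By part a, Step 1 never leaves the subsets of $\gamma_*$. While ticks remain, the next tick has nominal gain 1 and every other tick move has nominal gain at most $-1$. Thus the ticks enter in order and never leave. Until the last one has entered, the following rules hold.

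- **(R1)** A node moves only if its nominal gain exceeds $1/2$ and is within $1/2$ of the largest nominal gain.
- **(R2)** A tick enters only if every node has nominal gain below $3/2$. In particular, this holds at the end of every operation, with the biases at their new values.

### 5.3 Equalizing the scores

**Lemma 6** *When the last tick enters, the model is $\gamma_0\cup S_0$. Here $\gamma_0$ has size $k_0$ and consists of all ticks, the blockers of the targets outside the template, and one cell from each comparison. Conditional on $\gamma_0$, the template variables have Gram matrix exactly $\mathbf H$ and scores $\bar b\{1+O(10^{-12m})\}$, where $\bar b=\tau_0\{1+O(M^{-1/2})\}$.*

**Proof of Lemma 6** We first determine the moves and then follow the scores.

*The moves.* We claim that, between comparisons, the nodes present are all the blockers and one cell from each completed comparison. This holds before the first tick by (R1) and (R2).

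Several nodes cannot move during a comparison. Verdicts and boosters have negative fields. In a completed pair of cells, the present cell has field at least 4 and the absent one has field at most $-4$. Cells of future comparisons have field at most $-4$. The other targets, their blockers and their relays also stay as they are.

In operation 1, the two blockers leave. No relay or current cell enters, because its field is at most 0.

During operation 2, one of the two targets enters by (R2). Call the first one $i$. Its relays now enter in order, each with nominal gain at least 4. Cell $(i,r)$ has nominal gain 4 once its relay is present. Target $i'$ has nominal gain at most 2, so by (R1) all these moves precede its entry. From then on, cell $(i',r)$ has field at most $-4$ and stays out. Target $i$, its relays and cell $(i,r)$ have positive fields through operation 3, after which the cell is held by its own bias.

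Operation 4 removes all relays, since their final fields are at most $-24+20$. Operation 5 removes the two targets, and operation 6 restores their blockers. This proves the claim.

Operations 7 and 8 insert exactly $S_0$. During operations 9 and 10, no target has positive nominal gain, and the remaining template blockers leave. This gives the stated model.

*The comparisons.* For the set $\mathcal C$ of cells currently present, define

$$b_i=\langle\mathbf f_i^0,\tilde{\mathbf y}\rangle-\sum_{j\in\mathcal C}G^0_{ij}\langle\mathbf f_j^0,\tilde{\mathbf y}\rangle .$$

Consider the moment just before the first of $i,i'$ enters, and condition on the ticks. The cells in $\mathcal C$ have zero tails, because their biases never change again. They are therefore orthonormal and orthogonal to the blockers present. The two targets have identical tails, and so have identical inner products with those blockers. Their diagonal entries in $\mathbf G^0$ agree, and each has received one cell correction of magnitude $\alpha_{r'}$ in every earlier round $r'$.

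It follows that, conditional on the whole model, the two targets have exactly the same norm, and their scores differ by exactly $b_i-b_{i'}$. Both scores are $\tau\{1+O(\rho)\}$. Since $\alpha_r\ge10^{-13m}$, the target with the larger score enters first whenever $|b_i-b_{i'}|\ge\tau\alpha_r/2$, even with the permitted evaluation error.

The new cell has score between $0.9\tau$ and $1.1\tau$. It subtracts $\alpha_r$ times this score from the value $b_i$ of the first target and adds the same amount to its partner. Their sum is preserved. If their absolute difference was at most $4\tau\alpha_r$, it becomes at most $2.2\tau\alpha_r$ when the larger enters first, and at most $2.7\tau\alpha_r$ otherwise. In both cases it is at most $4\tau(3\alpha_r/4)$.

*The averaging.* We show by induction that, after stage $l$, each $b_i$ is within $l\tau(3/4)^{100m}$ of the initial mean over its subcube with the first $l$ bits free. By (6), such a mean is within $\sqrt2\rho^2\tau2^{-l/2}$ of $\tau_0$. At the start of stage $l$, partners therefore differ by at most

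$$4\rho^2\tau2^{-l/2}+2q\tau(3/4)^{100m}\le8\rho^2\tau2^{-l/2}.$$

The right side is $4\tau\alpha_r$ for the first round of that stage. The preceding contraction applies $100m$ times and preserves the pair means, which proves the induction step.

Take $\bar b$ to be the overall initial mean, and note that $q(3/4)^{100m}=O(10^{-12m})$. After all ticks have entered, the conditional scores of the template variables are the $b_i$. Conditioning on either cell of a comparison subtracts $\alpha_r^2\mathbf d_{ii'}\mathbf d_{ii'}^{\rm T}$ from the target Gram matrix. The remaining blockers are orthogonal to the template variables and the cells. By (5), the conditional Gram matrix is $\mathbf H$. □

## 6 Concluding remarks

For nearly orthogonal fixed designs with small total signal, the guarantee for HD-DVS extends down to any constant multiple $a>1$ of $\sigma\{(\log n+2\log p)/n\}^{1/2}$, and to no multiple $a<1$. Below this level its running time can be stretched exponential, and both its output and its correctness are PSPACE-hard to predict. Removing the randomness from a model search can thus make an easy posterior hard to explore. This does not contradict Theorem 2 of Lee and Goh (2023), whose signal condition our examples violate.

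The results have several limitations. First, the hard designs are specially constructed. We prove nothing about random designs or about the boundary $a=1$. Second, the exponent $c$ is very small, so the theorem rules out uniform guarantees but does not describe typical data. Third, it concerns the add–delete neighborhood of HD-DVS; the incorrect output in Theorem 2 is one swap away from the HPM. Lastly, the simulation uses very small gains, and hence a number of digits that grows as a power of $n$. This is unavoidable. Since $D_\delta(\emptyset)-\min D_\delta\le n\log(n+1)$, a search that requires each accepted update to gain at least $\eta$ stops within $n\log(n+1)/\eta$ updates. Such a tolerance gives a polynomial running time at the price of exact local optimality.

## Appendix A: Proof of Theorem 1

Put $\mathbf U=\mathbf X/\sqrt n$. Write $\mathbf y=\mathbf U_{\gamma_*}\hat{\boldsymbol\theta}+\mathbf r$ for the least squares fit of the true model. Let $a'=(1+a)/2$ and $\tau'=(L-\frac12\log n)^{1/2}$. The ratio $\tau'/\tau$ is bounded away from 1 in terms of $\kappa$.

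We have $|\gamma_*|\le n^\varepsilon$. For small $\varepsilon$, Gaussian tail bounds show that, with probability at least $1-n^{-c}$, event (1) holds together with

$$\min_{j\in\gamma_*}|\hat\theta_j|\ge a'\tau,\qquad\|\mathbf U^{\rm T}\mathbf r\|_\infty\le\tau'.$$

Let $\gamma\in\mathcal G$ satisfy $D_0(\gamma)\le D_0(\emptyset)+1$, and put $k=|\gamma|$. By (2),

$$k\log n+2\log\binom pk\le\{1+O(n^{-1/4})\}(\|\mathbf X\boldsymbol\beta\|+\|\mathbf P_\gamma\boldsymbol\xi\|)^2+1.$$

With (1), this gives $k\log n=O(n^\varepsilon)$. All neighbors of $\gamma$ therefore lie in $\mathcal G$, and the relevant penalty increments are $L\{1+O(\varepsilon)\}$.

Suppose $\gamma\ne\gamma_*$, and put $T=\gamma_*\setminus\gamma$ and $V=\gamma\setminus\gamma_*$. Then $\|\mathbf U_T^{\rm T}\mathbf U_\gamma\|\le\varepsilon$ and $\|\mathbf U_\gamma^{\rm T}\mathbf r\|\le\tau'\sqrt{|V|}$.

If $\|\hat{\boldsymbol\theta}_T\|\ge\tau\sqrt{|V|}$, then $T\ne\emptyset$ and

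$$\|\mathbf U_T^{\rm T}(\mathbf I-\mathbf P_\gamma)\mathbf y\|\ge(1-\varepsilon)\|\hat{\boldsymbol\theta}_T\|-\frac{\varepsilon\tau'\sqrt{|V|}}{1-\varepsilon}\ge(1-3\varepsilon)a'\tau\sqrt{|T|}.$$

Some addition therefore increases $Q$ by at least $(1-3\varepsilon)^2a'^2L$.

Otherwise $V\ne\emptyset$. The fitted coefficients on $V$ form a subvector of $(\mathbf U_\gamma^{\rm T}\mathbf U_\gamma)^{-1}\mathbf U_\gamma^{\rm T}(\mathbf U_T\hat{\boldsymbol\theta}_T+\mathbf r)$. Their norm is at most $(\varepsilon\tau+\tau')\sqrt{|V|}/(1-\varepsilon)$. Some deletion therefore decreases $Q$ by at most $(\varepsilon\tau+\tau')^2/(1-\varepsilon)^2$.

For small $\varepsilon$, either case gives a move that lowers $D_0$ by at least $c'L$, with $c'>0$. Hence $\gamma_*$ is the HPM, and every other model in $\mathcal G$ has $D_0$ larger by at least 1. Since $D_\delta-D_0=o(1)$, Step 1 reaches $\gamma_*$ with gain at least $c'L/2$ at each move, and Step 2 accepts nothing. As $D_0(\emptyset)-D_0(\gamma_*)=O(n^\varepsilon)$, the number of moves is $O(n^\varepsilon/L)$. □

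## Appendix B: Proof of Theorem 2

We use the instance of Sect. 5 and work on the events (1) and (6).

**The output of HD-DVS.** Put

$$u=\frac{(1+n^{-1})\|\mathbf y\|^2-Q(\gamma_0)}{\nu\bar b^2}.$$

Lemma 6 and the choice of $\tau_0$ give $u=u_*\{1+O(M^{-1/2}+n^{-1/4})\}$, so $|u-u_*|\le m^{-8}$. For every set $S$ of template variables, Lemma 6 also gives

$$D_\delta(\gamma_0\cup S)/L_{k_0}=\Phi_u(S)+\text{const}+O(m10^{-12m}).$$

As long as neither output variable is present, every move of a tick or of a node outside the template has nominal gain at most $-1$. By Lemma 4, the search therefore simulates the machine and adds the correct output variable.

The corresponding verdict now has nominal gain at least 4, and no other nominal gain is positive, so it enters. The first booster enters next for the same reason. These two nodes keep each other's fields at least 4. The other verdict has field at most $-2+8+8+32-60=-14$ and stays out.

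When Step 1 stops, all boosters are present, since the first missing one would have field at least 4. All remaining nodes except the other verdict are then present, since their fields are at least $-24+32$. Step 1 thus stops at the model claimed in part a.

Adding the other verdict increases $D_\delta$. By Lemma 5a, so does adding predictors outside $\gamma_*$, with or without that verdict. Hence Step 2 accepts nothing.

Changing the data entries by $2^{-n}$ changes $D_\delta$ on $\mathcal G$ by at most $n^{O(1)}2^{-n}$, by the eigenvalue condition and (1). This is below the evaluation error allowed in Sect. 5.2, and part a follows.

**The HPM.** Since $D_0-D_\delta=o(1)$, the proof of Lemma 5 applies to $D_0$ as well. Write $\gamma_+=\gamma_*\setminus\{2\}$. From any other $S\subset\gamma_*$, make the first applicable transition in the following list.

1. If a tick is missing, add the first missing tick. The nominal gain is at least 1.
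2. If no booster is present, add the first three in order. The nominal gains are at least $-4$, $4$ and $4$.
3. If a booster is missing, add one adjacent to a present booster. The nominal gain is at least 4.
4. If a node other than a verdict is missing, add it. The nominal gain is at least 8.
5. If neither verdict is present, add $+$, with nominal gain 46. If both are present, delete $-$, with nominal gain 16. If only $-$ is present, add $+$ and delete $-$, with nominal gains $-14$ and $16$.

Each transition uses at most three moves and lowers $D_0$ by at least $\rho L$. During a transition, $D_0$ never exceeds its starting value by more than $30\rho L$. Iteration reaches $\gamma_+$ within $s+2$ moves. Together with Lemma 5a, this proves part b.

**The Gibbs sampler.** First consider the sampler that selects one of the $p$ coordinates uniformly but updates it only if it belongs to $\gamma_*$. Its stationary law $\Pi$ is the posterior restricted to subsets of $\gamma_*$. We apply the canonical path method (Sinclair 1992; Yang et al. 2016) to the paths above.

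A model has at most $(s+1)^3$ predecessors under a transition, and each transition multiplies $\Pi$ by at least $e^{\rho L/2}$. Put $\eta_n=(s+1)^3e^{-\rho L/2}\le n^{-\rho/4}$. The models whose sequence of transitions visits $S$ have total mass at most $\Pi(S)/(1-\eta_n)$. In particular, $\Pi(\gamma_+)\ge1-\eta_n$.

It follows that the paths using an edge $\{S,S'\}$ start from models of total mass at most

$$2(s+1)^3e^{15\rho L}\min\{\Pi(S),\Pi(S')\}.$$

The stationary flow across that edge is at least $\min\{\Pi(S),\Pi(S')\}/(2p)$. For any function $F$, we have $\mathrm{Var}_\Pi F\le E_\Pi\{F-F(\gamma_+)\}^2$. The Cauchy–Schwarz inequality along the paths therefore bounds the relaxation time by

$$t_{\rm rel}\le4p(s+2)(s+1)^3e^{15\rho L}.$$

The Gibbs kernel is positive semidefinite, so its total variation distance from $\Pi$ after $t$ updates is at most $\Pi(\emptyset)^{-1/2}e^{-t/t_{\rm rel}}$. Also, $\log\{1/\Pi(\emptyset)\}=O(sL)$. If $\rho$ is small in terms of $\varepsilon$ and $\kappa$, this distance is at most $1/n$ at $t=\lceil pn^\varepsilon\rceil$.

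The actual sampler agrees with this one until it adds a predictor outside $\gamma_*$. For such a predictor, $Z_j=\mathbf x_j^{\rm T}\boldsymbol\xi/\sqrt n$ is standard normal, and $|Z_j|\le\tau$ on (1). Since $E\{e^{Z_j^2/2}\mathbb I(|Z_j|\le\tau)\}\le\tau$, Markov's inequality gives $\sum_je^{Z_j^2/2}\le pn^{1/8}$ outside a further event of probability $\tau n^{-1/8}$.

By (2), one update from $S\subset\gamma_*$ then adds such a predictor with probability at most

$$\frac1p\sum_{j\notin\gamma_*}\exp\Big\{\frac{Z_j^2-L_{|S|+1}}2+o(1)\Big\}=O\big(sn^{-3/8}/p\big).$$

Over $\lceil pn^\varepsilon\rceil$ updates, these probabilities sum to $O(n^{-1/8})$. This proves part c. The exceptional events for the data have total probability $O(n^{-\rho^4/4})\le n^{-c}$.

**Computing the instance.** The rules, network and schedule have polynomial size and are read directly from the machine and its input word. The numerical entries require elementary functions, inverses and Cholesky factors of well-conditioned matrices, and Gaussian sampling.

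Each of the $O(m)$ levels in Lemma 4 also requires $\psi$ and $\theta$. The equation for $\psi$ has derivative $4+o(1)$. The quantity $\Delta(u_r)$ changes sign over $|\theta|\le1/4$ and has a polynomially bounded Lipschitz constant, so bisection finds a dyadic $\theta$ with $|\Delta(u_r)|\le\ell/10$. With these dyadic values fixed, each level amplifies rounding errors by at most a polynomial factor. Polynomially many digits therefore suffice, which completes the proof. □
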